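# Scaling and global descent of the projected semi-smooth Newton direction for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Feasible semi-smooth Newton methods rely on gradient steps because the projected Newton direction may point uphill far from a solution. We show that, when the Jacobian is a $P$-matrix, this defect can be removed by replacing $F$ with $\tau F$ for a small $\tau>0$. Among positively homogeneous NCP functions with a continuous, nonnegative, nonzero gradient off the origin, the remedy works for all $P$-matrices exactly when $\partial_a\phi(0,-1)>0$. The Fischer-Burmeister function satisfies this condition. For this function, and Jacobians with monotonicity modulus $\mu$ and norm at most $L$, the critical scale is asymptotic to $\frac32\mu/L^2$ as $L/\mu\to\infty$. For symmetric Jacobians it is asymptotic to $\frac{3\sqrt3}{2}\sqrt{\mu/L^3}$. We then give a projected Newton method with an adaptive scale, an active-set rule for nearly degenerate indices, and no gradient steps. It converges globally and superlinearly if a level set of the natural residual is bounded and the Jacobians on that set are $P$-matrices.

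**MSC:** 90C33

**Keywords:** complementarity problems; projected Newton direction; scaling; global convergence; superlinear convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We study the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Let $\phi$ be an NCP function, so that $\phi(a,b)=0$ exactly when $a\ge0$, $b\ge0$ and $ab=0$. For a *scale* $\tau>0$, put

$$\Phi_\tau(x)=\big(\phi(x_i,\tau F_i(x))\big)_{i=1}^n,\qquad \Psi_\tau(x)=\tfrac12\|\Phi_\tau(x)\|^2 .$$

At every scale the zeros of $\Phi_\tau$ are the solutions of (1). If $V$ is a generalized Jacobian of $\Phi_\tau$ at $x\ge0$ and $Vd=-\Phi_\tau(x)$, the projected Newton direction is

$$\bar d_N(\lambda)=\Pi(x+\lambda d)-x,$$

where $\Pi$ is the projection onto $\mathbb R^n_+$.

Sun, Womersley and Qi [1] proved that, for each $\rho\in(0,2)$, the estimate

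$$\nabla\Psi_\tau(x)^T\bar d_N(\lambda)\le-\rho\lambda\Psi_\tau(x) \tag{2}$$

holds near a BD-regular solution. For global convergence they mixed $\bar d_N$ with the projected gradient direction and used the slope of the latter in the line search. Ma, Chen and Pan [2] proposed using the slope of $\bar d_N$ instead. The proof of their Theorem 1 applies (2) at points whose residual is bounded away from zero, where the local result gives no information. This raises a question: *can the reformulation be chosen so that (2) holds far from the solution, and can the gradient direction then be dropped?*

The feasible methods in [1, 3–5] all have a gradient-based safeguard. The analysis of projected Newton steps in [6] is local. Benson and Munson [7] use a projected search along a reduced Newton direction and note that descent is not guaranteed. Gradient steps are known to be unnecessary for uniform $P$-functions if the iterates may leave the orthant [8]. They can also be avoided by smoothing a different equation, in which $F$ is composed with a projection [9]. We know of no earlier global descent theorem for $\bar d_N$ on $P$-matrix problems.

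The answer depends on $\tau$, which is usually fixed at 1. Theorem 1 determines, within a class of homogeneous NCP functions, those for which a small scale gives (2) for short steps at every feasible point with a $P$-matrix Jacobian. Theorem 2 finds the asymptotically sharp scales for the Fischer-Burmeister function on strongly monotone problems. Theorems 3 and 4 give a feasible method without gradient steps, assuming $P$-matrix Jacobians on a bounded level set. This method differs from that of [2], whose convergence we do not assert.

Section 2 contains the preliminary lemmas and the algorithm. Descent is analyzed in Section 3 and convergence in Section 4. Section 5 gives the examples that show sharpness.

## 2 Preliminaries and the algorithm

Unmarked norms are Euclidean. Call an NCP function $\phi$ *admissible* if it is positively homogeneous of degree one and, off the origin, has a continuous, nonnegative, nonzero gradient $(\phi_a,\phi_b)$. Then $\Psi_\tau$ is continuously differentiable. Since $\phi$ vanishes on both positive half-axes, $\phi_a(1,0)=\phi_b(0,1)=0$. Euler's identity gives $\phi(0,-1)=-\phi_b(0,-1)$, so $\phi_b(0,-1)>0$. Define

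$$\kappa=\min(\phi_a+\phi_b)>0,\qquad B=\max\phi_b,\qquad \gamma=\frac{\phi_a(0,-1)}{\phi_b(0,-1)}\ge0 .$$

The Fischer-Burmeister (FB) function [10], $\phi(a,b)=a+b-\sqrt{a^2+b^2}$, is admissible with $\kappa>\frac12$, $B=2$ and $\gamma=\frac12$. Its gradients $(\alpha,\beta)$ satisfy

$$(1-\alpha)^2+(1-\beta)^2=1,\quad\text{equivalently}\quad(\alpha+\beta-1)^2=2\alpha\beta. \tag{3}$$

An admissible function with $\gamma=0$, of the affine-scaling type in [5], equals $ab/(a+b)$ for $a,b>0$ and $-\|(\min\{a,0\},\min\{b,0\})\|$ elsewhere.

At a point $x\ge0$ write

$$p=\Phi_\tau(x),\qquad M=F'(x),\qquad z_i=(x_i,\tau F_i(x)).$$

If $z_i\ne0$, set $(\alpha_i,\beta_i)=\nabla\phi(z_i)$. **If $z_i=0$, we always take for $(\alpha_i,\beta_i)$ a value of $\nabla\phi$ with $\alpha_i\ge\gamma\beta_i$**, for instance $\nabla\phi(0,1)$. With $D_\alpha,D_\beta$ the corresponding diagonal matrices,

$$V=D_\alpha+\tau D_\beta M,\qquad \nabla\Psi_\tau(x)=V^Tp .$$

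For the FB function, the limit of the Jacobians at $x-t(1,\dots,1)^T$ as $t\downarrow0$ is an element of $\partial_B\Phi_\tau(x)$ that obeys this convention.

Following [11], we measure the $P$-property by a modulus. For $c,L>0$, let $\mathcal P(c,L)$ be the set of matrices with $\|M\|\le L$ and $\max_i d_i(Md)_i\ge c\|d\|^2$ for all $d$. Every compact set of $P$-matrices lies in some $\mathcal P(c,L)$.

**Lemma 1** *Let $M\in\mathcal P(c,L)$ and $W=D_\alpha+\tau D_\beta M$, where $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i\ge\kappa$. Then $W$ is a $P$-matrix, and*

$$\|Wd\|_\infty\ge\kappa c\min\{\tau,1/L\}\,\|d\|\quad\text{for all }d.$$

*Proof* For $d\ne0$, choose $i$ with $d_i(Md)_i\ge c\|d\|^2$. The two factors have the same sign, with $|d_i|\ge c\|d\|/L$ and $|(Md)_i|\ge c\|d\|$. Hence $d_i(Wd)_i>0$ and $|(Wd)_i|=\alpha_i|d_i|+\tau\beta_i|(Md)_i|$. Both claims follow. $\square$

Suppose $Vd=-p$. Let $K=\{i:x_i=0,\ d_i<0\}$ be the set of indices cut off by the projection. Put $u_i=-d_i$ on $K$ and $u_i=0$ elsewhere. For all sufficiently small $\lambda>0$ we have $\bar d_N(\lambda)=\lambda(d+u)$, and therefore

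$$\nabla\Psi_\tau(x)^T\bar d_N(\lambda)=\lambda\big(E-\|p\|^2\big),\qquad E:=p^TVu. \tag{4}$$

We say that a $P$-matrix $M$ has the *descent property at scale $\tau$* if $E<\|p\|^2$ for every map $F(x)=Mx+q$ and every $x\ge0$ that does not solve (1). Only $x$, $F(x)$ and $F'(x)$ enter (4), so the property also gives descent for a nonlinear $F$ at non-solutions where $F'(x)=M$.

**Lemma 2** *For $i\in K$ we have $p_i\le0$ and $\alpha_i\ge\gamma\beta_i$. Moreover,*

$$E\le p^TD_\beta(\tau M-tI)u\quad\text{for every }t\ge0. \tag{5}$$

*If $\gamma>0$, then*

$$\tau(Md)_i\ge\gamma u_i\quad\text{for }i\in K. \tag{6}$$

*Proof* If $x_i=0<F_i(x)$, then $p_i=\beta_i=0<\alpha_i$, so $d_i=0$. Thus $F_i(x)\le0$ on $K$, which gives the first assertion. It follows that $p^TD_\alpha u\le0$ and $p^TD_\beta u\le0$, proving (5).

If $\gamma>0$ and $i\in K$, then $\alpha_i>0$, and the $i$th Newton equation gives

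$$\tau\beta_i(Md)_i=\alpha_iu_i-p_i\ge\alpha_iu_i>0.$$

Hence $\beta_i>0$, and division by $\beta_i$ proves (6). $\square$

Lemma 2 explains the effect of scaling. The Newton step may grow like $\|p\|/\tau$, but (5) and (6) each contribute a factor $\tau$ to the loss caused by projection.

The algorithm uses the FB function. By [12], this function satisfies $(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|\le(2+\sqrt2)|\min\{a,b\}|$. Also $|\phi(a,b)|\le2|b|$ for $a\ge0$, because $\phi(a,0)=0$ and $B=2$. Hence, for $x\ge0$ and $\tau\le1$,

$$\frac\tau2\|\min\{x,F(x)\}\|\le\|\Phi_\tau(x)\|\le2\tau\|F(x)\|. \tag{7}$$

**Algorithm 1** (A scaled projected Newton method)

**Step 1.** Choose $\sigma\in(0,1)$ and $x_0\ge0$. Set $\tau:=1$ and $k:=0$.

**Step 2.** Put $x=x_k$ and $p=\Phi_\tau(x)$. If $p=0$, stop. Otherwise let $S=\{i:\|z_i\|\le\tau\|p\|\}$ and solve

$$d_i=-x_i\quad(i\in S),\qquad (Vd)_i=-p_i\quad(i\notin S). \tag{8}$$

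If this system is singular, go to Step 4.

**Step 3.** Find the first $\lambda$ in the list $1,\frac12,\frac14,\dots,\tau^3$ for which

$$\Psi_\tau\big(\Pi(x+\lambda d)\big)\le(1-\sigma\lambda)\Psi_\tau(x). \tag{9}$$

If one exists, set $x_{k+1}=\Pi(x+\lambda d)$ and go to Step 5.

**Step 4.** Set $\tau:=\tau/2$. Let $x_{k+1}$ be whichever of $x_k$ and $x_0$ has the smaller value of the new $\Psi_\tau$.

**Step 5.** Set $k:=k+1$ and return to Step 2.

**Remark 1** All trial points are feasible, each iteration needs one linear system, and $\nabla\Psi_\tau$ is never formed. The set $S$ is an $\varepsilon$-active set in the spirit of Bertsekas [13], restricted to indices where both $x_i$ and $\tau F_i(x)$ are small. Example 3 explains its purpose.

## 3 The descent analysis of the projected Newton direction

We first determine the admissible functions for which scaling works. The matrix

$$M_0=\begin{pmatrix}3&0&3\\0&2&-3\\3&-3&8\end{pmatrix}$$

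is symmetric positive definite, since its leading minors are $3,6,3$.

**Theorem 1** *Let $\phi$ be admissible.*

(a) *Suppose $\gamma>0$, $x\ge0$, $F'(x)\in\mathcal P(c,L)$ and $\tau\le1/L$. Then, for all sufficiently small $\lambda>0$,*

$$\nabla\Psi_\tau(x)^T\bar d_N(\lambda)\le-2\Big(1-\frac{BL^2}{\gamma\kappa c}\,\tau\Big)\lambda\Psi_\tau(x).$$

*In particular, every $P$-matrix has the descent property at all sufficiently small scales.*

(b) *If $\gamma=0$, then $M_0$ has the descent property at no scale. If $\gamma>0$, it lacks the property at all sufficiently large scales.*

*Proof* (a) Lemma 1 gives $\|d\|\le\|p\|/(\kappa c\tau)$. By (6),

$$\|u\|\le\frac{\tau L}{\gamma}\|d\|\le\frac{L}{\gamma\kappa c}\|p\|.$$

By (5) with $t=0$, $E\le\tau BL\|p\|\|u\|$. Substitute these bounds into (4).

(b) Take $x=(0,1/\varepsilon,1/\varepsilon)^T$ and choose $q$ so that $\tau F(x)=(-\varepsilon,-1,1)^T$. Put $\beta_0=\phi_b(1,0)>0$ and $M_1=M_0+(\gamma/\tau)e_1e_1^T$. As $\varepsilon\downarrow0$, homogeneity and the mean value theorem give

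$$p\to\beta_0(0,-1,1)^T,\qquad V\to\tau\operatorname{diag}\big(\phi_b(0,-1),\beta_0,\beta_0\big)M_1 .$$

Hence $\tau d\to w:=M_1^{-1}(0,1,-1)^T$. If $w_1<0$, then

$$E-\|p\|^2=p^TV(d+u)\to\beta_0^2\,(0,-1,1)M_0(0,w_2,w_3)^T .$$

For $\gamma=0$ we have $w=(-1,2,1)^T$, and the limit is $\beta_0^2>0$. By continuity, $w_1$ remains negative and the limit remains positive when $\gamma/\tau$ is small. $\square$

**Remark 2** Order three is minimal in (b). Let $M$ be a $P$-matrix of order two. If $K=\emptyset$, then $E=0$. Otherwise suppose $1\in K$, so that $d_1(Vd)_1\le0$. Since $V$ is a $P$-matrix, $p_2d_2<0$, and hence $2\notin K$. Also $V_{12}d_2=-p_1-V_{11}d_1>0$. Thus $p^TV(d+u)=p_1V_{12}d_2+p_2V_{22}d_2<0$ at every scale. In order one, the same sign argument shows that $K$ is empty.

**From now on $\phi$ is the FB function.** For $0<\mu\le L$, consider all square matrices, of any order, with $\|M\|\le L$ and $d^TMd\ge\mu\|d\|^2$ for every $d$. Let $\tau_{\rm mon}(\mu,L)$ be the infimum of the scales at which one of them lacks the descent property. Define $\tau_{\rm sym}(\mu,L)$ in the same way using only symmetric matrices.

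**Theorem 2** *For all $0<\mu\le L$, we have $\tau_{\rm sym}\ge\tau_{\rm mon}\ge\mu/(4L^2)$. As $L/\mu\to\infty$,*

$$\tau_{\rm mon}=\Big(\frac32+o(1)\Big)\frac{\mu}{L^2},\qquad \tau_{\rm sym}=\Big(\frac{3\sqrt3}{2}+o(1)\Big)\sqrt{\frac{\mu}{L^3}} .$$

*Proof* Put $A=\tau M$, $\nu=\tau\mu$, $\ell=\tau L$ and $m=Ad$. Dividing $p,d,u,m$ by $\|p\|$, we may assume $\|p\|=1$. Descent then means $E<1$. The Newton equations read

$$\alpha_jd_j+\beta_jm_j=-p_j,$$

and Lemma 2 gives

$$-\sum_{i\in K}d_im_i=u^Tm\ge\tfrac12\|u\|^2,\qquad \|u\|\le2\ell\|d\|,\qquad E\le\ell\|D_\beta p\|\|u\|. \tag{10}$$

*The explicit bound.* If $d_jm_j>0$, then $|p_j|=\alpha_j|d_j|+\beta_j|m_j|$. Therefore, using (3),

$$|p_j|(|d_j|+|m_j|)\ge\big(\alpha_j+\beta_j+2\sqrt{\alpha_j\beta_j}\big)d_jm_j\ge d_jm_j.$$

The inequality between the outer terms is trivial if $d_jm_j\le0$. Summing it over $j\notin K$ and using (10), we obtain

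$$\nu\|d\|^2+\tfrac12\|u\|^2\le(1+\ell)\|d\|.$$

Hence $\|u\|\le(1+\ell)/\sqrt{2\nu}$ and $E\le2\ell(1+\ell)/\sqrt{2\nu}$. If $\tau\le\mu/(4L^2)$, then $\ell^2\le\nu/4$ and $\ell\le\frac14$, so $E\le5/(4\sqrt2)<1$.

*A refined estimate.* In the rest of the proof, $o(1)$ denotes a quantity bounded in absolute value by a function of $\ell$ alone that tends to zero with $\ell$. Set

$$J=\{j:\alpha_j\le\sqrt\ell\},\qquad y=-\frac{p_J^Td_J}{\|d\|}.$$

By (3), $\beta_j=1+o(1)$ on $J$. Since $\alpha_i\ge\beta_i/2$ on $K$, the sets $J$ and $K$ are disjoint for small $\ell$. Also $|y|\le\|p_J\|\le1$, so

$$\|D_\beta p\|^2\le4-3\|p_J\|^2+o(1)\le4-3y^2+o(1). \tag{11}$$

The Newton equations imply

$$d_jm_j\le-\frac{p_jd_j}{\beta_j}\quad(j\in J),\qquad d_jm_j\le\frac{|p_jm_j|}{\sqrt\ell}\quad(j\notin J).$$

Sum over $j\notin K$, and use $\|m\|\le\ell\|d\|$ and (10). This gives

$$d^TAd+\tfrac12\|u\|^2\le\tilde y\|d\|$$

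for some $\tilde y=y+o(1)$, which must be positive. With $N=A-\nu I$, it follows that

$$d^TNd+\tfrac12\|u\|^2\le\tilde y\|d\|-\nu\|d\|^2\le\frac{\tilde y^2}{4\nu}. \tag{12}$$

*General matrices.* Since $d^TNd\ge0$, (12) gives $\|u\|\le\tilde y/\sqrt{2\nu}$. Combine this with (10), (11) and $y^2(4-3y^2)\le\frac43$ to obtain

$$E\le(1+o(1))\sqrt{\frac{2\ell^2}{3\nu}}. \tag{13}$$

Fix $C<\frac32$. If $\tau\le C\mu/L^2$, then $\ell^2/\nu\le C$ and $\ell\le C\mu/L$. Thus (13) gives $E<1$ once $L/\mu$ is large.

*Symmetric matrices.* If $u=0$ or $\ell\|d\|\le1$, then $E\le4\ell$ by (10). Assume neither holds, and put

$$t=\frac{u^TNu}{\|u\|^2}\in[0,\ell],\qquad w=(N-tI)u.$$

Since $0\preceq N\preceq\ell I$, we have $\|w\|^2=\|Nu\|^2-t^2\|u\|^2\le t(\ell-t)\|u\|^2$. Since $u^Td=-\|u\|^2$, (10) gives $u^TNd\ge\frac12\|u\|^2$. The Cauchy-Schwarz inequality for $N$ and (12) now yield

$$\|u\|\le2\sqrt{t\,d^TNd}\le\tilde y\sqrt{t/\nu}.$$

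Consequently,

$$\|w\|\le\tilde y\sqrt{\frac{t^2(\ell-t)}{\nu}}\le\tilde y\sqrt{\frac{4\ell^3}{27\nu}}. \tag{14}$$

Let $\hat d=d/\|d\|$. We have $d^Tw=u^TNd+t\|u\|^2\ge0$. Applying (5) with the shift $\nu+t$, we find

$$E\le(D_\beta p)^Tw\le\|D_\beta p+\tilde y\hat d\|\,\|w\|.$$

The Newton equations outside $J$ give $\|d_{J^c}\|\le(1+2\ell\|d\|)/\sqrt\ell\le3\sqrt\ell\,\|d\|$. Hence $\hat d^TD_\beta p=-y+o(1)$, and by (11),

$$\|D_\beta p+\tilde y\hat d\|^2\le4-4y^2+o(1).$$

Using (14) and $y^2(4-4y^2)\le1$, we conclude that in all cases

$$E\le\max\Big\{4\ell,\ (1+o(1))\sqrt{\frac{4\ell^3}{27\nu}}\Big\}.$$

Fix $C<\frac{27}4$. If $\tau\le\sqrt{C\mu/L^3}$, then $\ell^3/\nu\le C$ and $\ell^2\le C\mu/L$. Again $E<1$ once $L/\mu$ is large.

This proves the lower bounds. Examples 1 and 2 in Section 5 prove the matching upper bounds. $\square$

The first threshold has the same order as the classical bound $\tau<2\mu/L^2$ for the projection iteration $x\mapsto\Pi(x-\tau F(x))$; see [14]. Here, however, $\tau$ is not a step length, and the next section shows that superlinear convergence is retained.

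## 4 The convergence analysis

We use the following assumption.

**(H)** The set $\Omega=\{x\ge0:\|\min\{x,F(x)\}\|\le4\|F(x_0)\|\}$ is bounded, and $F'(x)$ is a $P$-matrix for every $x\in\Omega$.

By compactness, $F'(\Omega)\subset\mathcal P(c,L)$ for some $c,L>0$. We first prove a version of (2) for the system (8) that is uniform over $\Omega$.

**Proposition 1** *Suppose (H) holds and let $\rho\in(0,2)$. There is $\bar\tau\in(0,1]$ such that, whenever $\tau\le\bar\tau$, $x\in\Omega$, $\Phi_\tau(x)\ne0$ and $0<\lambda\le\tau^3$, the system (8) has a unique solution $d$, and $h=\Pi(x+\lambda d)-x$ satisfies*

$$\nabla\Psi_\tau(x)^Th\le-\rho\lambda\Psi_\tau(x),\qquad \Psi_\tau(x+h)\le(1-\rho\lambda)\Psi_\tau(x).$$

*Proof* Let $\tau\le\min\{1,1/L,c/4\}$. All estimates below are uniform in $x$ and $\lambda$ as $\tau\to0$.

The matrix of (8) has the form in Lemma 1, with coefficients $(1,0)$ on $S$. Each entry of the right side is at most $\|p\|$ in absolute value. So $d$ is unique, and

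$$\|d\|\le\frac{2\|p\|}{c\tau},\qquad m:=\tau Md=O(\|p\|). \tag{15}$$

For $i\in S$ we have $|p_i|\le2\tau\|p\|$ and $(Vd)_i=-\alpha_ix_i+\beta_im_i=O(\|p\|)$. Hence

$$p^TVd=-\|p\|^2+\sum_{i\in S}p_i\big(p_i+(Vd)_i\big)=-\|p\|^2+O(\tau)\|p\|^2. \tag{16}$$

Write $h=\lambda(d+v)$, where $v_i=\max\{0,-d_i-x_i/\lambda\}$. Suppose $v_i>0$. Then $i\notin S$, because $\lambda\le1$, and so

$$x_i<\lambda|d_i|\le\frac{2\tau^2}{c}\|p\|\le\frac{2\tau}{c}\|z_i\|\le\frac12\|z_i\|.$$

Thus $\alpha_i=1-x_i/\|z_i\|\ge\frac12$, and the $i$th equation of (8) gives $v_i\le|d_i|\le2|p_i|+4|m_i|$. Moreover $p_i\le x_i\le2\tau^2\|p\|/c$, since $\phi(a,b)\le a$. It follows that $\|v\|=O(\|p\|)$ and

$$p^TVv=\sum_i\alpha_ip_iv_i+\tau p^TD_\beta Mv\le O(\tau)\|p\|^2.$$

Together with (16), this gives

$$\nabla\Psi_\tau(x)^Th\le-(1-O(\tau))\lambda\|p\|^2. \tag{17}$$

By (15) and (7), $\|h\|\le\lambda\|d\|=O(\lambda\|p\|/\tau)=O(\tau^3)$. Uniform continuity of $F'$ on a compact neighborhood of $\Omega$ yields

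$$F(x+h)=F(x)+Mh+\xi,\qquad \|\xi\|=o(1)\|h\|.$$

The gradient of $\phi^2/2$ is globally Lipschitz, since it is smooth off the origin and positively homogeneous of degree one. Therefore

$$\Psi_\tau(x+h)\le\Psi_\tau(x)+\nabla\Psi_\tau(x)^Th+2\tau\|p\|\|\xi\|+O(\|h\|^2).$$

The third term is $o(1)\lambda\|p\|^2$. The fourth is $O(\lambda^2/\tau^2)\|p\|^2=O(\tau)\lambda\|p\|^2$. Since $\|p\|^2=2\Psi_\tau(x)$, both assertions follow from (17) for small $\tau$. $\square$

**Theorem 3** *Suppose (H) holds. Then Algorithm 1 reduces $\tau$ only finitely often. It either stops at a solution of (1) or generates a sequence converging to a solution $x^*$. After the last reduction, $\Psi_\tau(x_k)$ decreases Q-linearly.*

*Proof* Steps 3 and 4 preserve the inequality $\Psi_\tau(x_k)\le\Psi_\tau(x_0)$ at the current scale. By (7), all iterates lie in $\Omega$.

Apply Proposition 1 with $\rho=\sigma$. Once $\tau\le\bar\tau$, the trial value $\lambda=\tau^3$ satisfies (9), so Step 4 is never reached again. Thus $\tau$ is eventually constant, and from then on

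$$\Psi_\tau(x_{k+1})\le(1-\sigma\tau^3)\Psi_\tau(x_k).$$

Lemma 1 gives $\|x_{k+1}-x_k\|\le\|d\|=O(\|\Phi_\tau(x_k)\|)$. The steps are therefore summable, and the limit is a zero of $\Phi_\tau$. $\square$

The local argument adapts that of Qi and Sun [15] to the system (8). It does not need strict complementarity.

**Theorem 4** *Suppose (H) holds and Algorithm 1 does not stop. Then $\lambda=1$ is accepted for all large $k$, and $x_k\to x^*$ Q-superlinearly. If $F'$ is Lipschitz near $x^*$, the convergence is Q-quadratic.*

*Proof* Let $\tau$ be the final scale and $x=x_k$ with $k$ large. Let $W$ be the matrix of (8), and put $z_i^*=(x_i^*,\tau F_i(x^*))$. We estimate $W(x+d-x^*)$.

For $i\in S$, its $i$th component is $-x_i^*$. This is zero for large $k$, because $x_i\le\tau\|p\|\to0$. For $i\notin S$, the component is

$$-\big[\phi(z_i)+\nabla\phi(z_i)^T(z_i^*-z_i)\big]+\tau\beta_i\big[F(x^*)-F(x)-M(x^*-x)\big]_i .$$

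If $z_i^*=0$, the first bracket vanishes by Euler's identity. Otherwise it is $O(\|x-x^*\|^2)$, since $\phi$ is smooth near its zero $z_i^*$. The second bracket is $o(\|x-x^*\|)$. By Lemma 1 and the nonexpansiveness of $\Pi$,

$$\|\Pi(x+d)-x^*\|\le\|x+d-x^*\|=o(\|x-x^*\|). \tag{18}$$

If $F'$ is Lipschitz near $x^*$, the right side is $O(\|x-x^*\|^2)$.

From (18) and Lemma 1, $\|x-x^*\|=O(\|d\|)=O(\|p\|)$. As $\Phi_\tau$ is locally Lipschitz, $\|\Phi_\tau(\Pi(x+d))\|=o(\|p\|)$. So (9) eventually holds with $\lambda=1$, and (18) gives the rates. $\square$

**Corollary 1** (a) *If $F$ is a uniform $P$-function, in particular if $F(x)=Mx+q$ with a $P$-matrix $M$, then Theorems 3 and 4 apply for every $x_0\ge0$.*

(b) *Let $F$ be a $P_0$-function for which (1) has a nonempty bounded solution set, and let $\varepsilon_j\downarrow0$. Applied to $F(x)+\varepsilon_jx$, Algorithm 1 reaches in finitely many steps a point $y_j\ge0$ at which the unscaled FB merit function of that map is at most $\varepsilon_j$. The sequence $\{y_j\}$ is bounded, and its accumulation points solve (1).*

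*Proof* A uniform $P$-function has $P$-matrix Jacobians, and its FB merit function has bounded level sets [16]. The comparison between $\phi$ and the minimum function then gives (H), proving (a).

For (b) we use two results of Facchinei and Kanzow [17] on continuously differentiable $P_0$-functions. First, for $\varepsilon>0$, the map $F(x)+\varepsilon x$ has $P$-matrix Jacobians and a coercive FB merit function. Thus Theorem 3 applies to it. Second, if the solution set of (1) is nonempty and bounded, any sequence whose regularization parameters and regularized merit values tend to zero is bounded and accumulates only at solutions. $\square$

## 5 Examples

The examples in this section are analytical. The first two complete the proof of Theorem 2 by means of the following test.

**Lemma 3** *Let $A$ be a $P$-matrix of order three with $A_{21}<0$. Suppose that $d=(-1,d_2,d_3)^T$ and $m=Ad$ satisfy*

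$$m_1=\tfrac12,\qquad d_2+2m_2=-A_{21},\qquad \Delta:=A_{21}^2-m_3^2-m_3A_{31}>0.$$

*Then $A/\tau$ lacks the descent property at scale $\tau$.*

*Proof* Take $x=(0,\varepsilon,1/\varepsilon)^T$ and choose $q$ so that $\tau F(x)=(-\varepsilon,A_{21}/2,-m_3)^T$. As $\varepsilon\downarrow0$,

$$p\to p^0=(0,A_{21},-m_3)^T,\qquad V\to V^0=\operatorname{diag}(1,1,0)+\operatorname{diag}(2,2,1)A.$$

The matrix $V^0$ is nonsingular by Lemma 1, and $V^0d=-p^0$. So the Newton directions tend to $d$, and $u\to e_1$. Hence $E-\|p\|^2\to(p^0)^TV^0e_1-\|p^0\|^2=\Delta>0$. $\square$

As before, write $\nu=\tau\mu$ and $\ell=\tau L$. In Examples 1 and 2 we let $L/\mu\to\infty$.

**Example 1** Fix $C>\frac32$ and take $\tau=C\mu/L^2$. Then $\ell^2=C\nu$ and $\nu\to0$. Put

$$s=\sqrt{\nu/2},\qquad t=\sqrt{\ell^2-\nu^2-s^2},\qquad A=\begin{pmatrix}\nu&t&-s\\-t&\nu&0\\s&0&\nu\end{pmatrix}.$$

The symmetric part of $A$ is $\nu I$, and $\|A\|^2=\nu^2+s^2+t^2=\ell^2$. The two equations in Lemma 3 give $d_2=-t/(1+2\nu)$ and $sd_3=-\frac12+o(1)$. Thus $m_3=-s+\nu d_3=-(2+o(1))s$, and

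$$\Delta=t^2-(2+o(1))s^2=\Big(C-\frac32+o(1)\Big)\nu>0.$$

Therefore $\tau_{\rm mon}\le C\mu/L^2$ for large $L/\mu$.

**Example 2** Fix $C>\frac{27}4$ and take $\tau=\sqrt{C\mu/L^3}$. Then $\ell^3=C\nu$ and $\ell\to0$. Put

$$A=\nu I+(\ell-\nu)vv^T,\qquad v=\Big(\sqrt{2/3},\ -\sqrt{1/3-\nu/\ell},\ \sqrt{\nu/\ell}\Big)^T.$$

The eigenvalues of $A$ are $\nu,\nu,\ell$. Set

$$\zeta=\frac{\frac12+\nu}{v_1},\qquad d_2=-\frac{A_{21}+2\zeta v_2}{1+2\nu},$$

and choose $d_3$ so that $(\ell-\nu)v^Td=\zeta$. Then $m=\nu d+\zeta v$, and both equations in Lemma 3 hold.

Since $d_2=O(1)$, we have $v_3d_3=(1+o(1))\zeta/\ell$. Hence $m_3=(2+o(1))\zeta v_3$, with $\zeta^2\to\frac38$. Also $A_{21}^2=(\frac29+o(1))\ell^2$ and $m_3A_{31}=O(\nu)=o(\ell^2)$. It follows that

$$\Delta=\Big(\frac29-\frac{3}{2C}+o(1)\Big)\ell^2>0.$$

Therefore $\tau_{\rm sym}\le\sqrt{C\mu/L^3}$ for large $L/\mu$.

**Example 3** At no scale is the range of $\lambda$ in Theorem 1(a) locally uniform for all problems. Fix $\tau$ and a large $R$, and choose $F(x)=M_0x+q$ with $\tau F(0,R,R)=(0,-1,1)^T$.

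At $x=(\varepsilon,R,R-\varepsilon)^T$ we have $F_1(x)=0$, so $(\alpha_1,\beta_1)=(0,1)$. For large $R$ and small $\varepsilon$, the quantities $p$, $V/\tau$ and $\tau d$ are close to $(0,-1,1)^T$, $M_0$ and $(-1,2,1)^T$. For $\lambda\ge\varepsilon/|d_1|$ we have $\bar d_N(\lambda)=(-\varepsilon,\lambda d_2,\lambda d_3)^T$. The calculation in Theorem 1(b) then gives

$$\nabla\Psi_\tau(x)^T\bar d_N(\lambda)\ge\lambda/2-O(\varepsilon).$$

Thus the slope is negative only for $\lambda=O(\varepsilon)$, although $x$ approaches a non-solution. In Algorithm 1 the first index belongs to $S$ for small $\varepsilon$, which removes this obstruction.

## 6 Conclusions

For problems with $P$-matrix Jacobians, the failure of descent along short projected Fischer-Burmeister Newton steps is a matter of the relative scale of $x$ and $F$. We identified the admissible NCP functions for which scaling restores descent. For the FB function we found the asymptotically sharp scales in the strongly monotone and symmetric positive definite cases. Under (H), an adaptive scale and an active-set rule for nearly degenerate indices give global and superlinear convergence with feasible iterates and no gradient steps. The method has not been tested numerically.

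## References

1. Sun, D, Womersley, RS, Qi, H: A feasible semismooth asymptotically Newton method for mixed complementarity problems. Math. Program. **94**, 167-187 (2002)
2. Ma, C, Chen, B, Pan, S: A modified feasible semi-smooth asymptotically Newton method for nonlinear complementarity problems. J. Inequal. Appl. (2016)
3. Ferris, MC, Kanzow, C, Munson, TS: Feasible descent algorithms for mixed complementarity problems. Math. Program. **86**, 475-497 (1999)
4. Kanzow, C: Strictly feasible equation-based methods for mixed complementarity problems. Numer. Math. **89**, 135-160 (2001)
5. Ulbrich, M: Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems. SIAM J. Optim. **11**, 889-917 (2001)
6. de Oliveira, FR, Ferreira, OP: Inexact Newton method with feasible inexact projections for solving constrained smooth and nonsmooth equations. arXiv:1810.11640
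7. Benson, SJ, Munson, TS: Flexible complementarity solvers for large-scale applications. Optim. Methods Softw. **21**, 155-168 (2006)
8. Jiang, H, Qi, L: A new nonsmooth equations approach to nonlinear complementarity problems. SIAM J. Control Optim. **35**, 178-193 (1997)
9. Qi, L, Sun, D, Zhou, G: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1-35 (2000)
10. Fischer, A: A special Newton-type optimization method. Optimization **24**, 269-284 (1992)
11. Mathias, R, Pang, JS: Error bounds for the linear complementarity problem with a $P$-matrix. Linear Algebra Appl. **132**, 123-136 (1990)
12. Tseng, P: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17-37 (1996)
13. Bertsekas, DP: Projected Newton methods for optimization problems with simple constraints. SIAM J. Control Optim. **20**, 221-246 (1982)
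14. Facchinei, F, Pang, JS: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
15. Qi, L, Sun, J: A nonsmooth version of Newton's method. Math. Program. **58**, 353-367 (1993)
16. Facchinei, F, Soares, J: A new merit function for nonlinear complementarity problems and a related algorithm. SIAM J. Optim. **7**, 225-247 (1997)
17. Facchinei, F, Kanzow, C: Beyond monotonicity in regularization methods for nonlinear complementarity problems. SIAM J. Control Optim. **37**, 1150-1161 (1999)
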